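# A LOWER BOUND FOR DETERMINISTIC PROJECTION METHODS ON GENERAL CONVEX SETS AND A NEARLY OPTIMAL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Han asked how to construct Newton and quasi-Newton methods for the equation $x=P_X[x-f(x)]$ when $X\subset R^n$ is a general closed convex set. We study this question when $X$ is accessible only through projections. Suppose that $f'$ is Lipschitzian, the projection is strongly semismooth at the solution, and a regularity condition weaker than positive definiteness of $f'$ holds. We give a locally $Q$-quadratically convergent method that uses $n$ projections per step and no Jacobian of $P_X$. We then prove that, for $n\ge2$, no deterministic method can guarantee an $R$-order above $2^{1/(n-1)}$ per projection on this class, even with $f$ affine and known. For minimization problems in the class with known optimal value, this order is attained.

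**Key words.** nonsmooth equations, variational inequalities, Newton method, quasi-Newton method, lower bound, $R$-order

**AMS subject classifications.** 90C33, 90C53, 65Y20

## 1. Introduction

Let $X\subset R^n$ be a nonempty closed convex set, and let $P=P_X$ be the orthogonal projection onto it. Much work has been devoted to Newton methods for the equation

$$F(x)=x-P[x-f(x)]=0, \tag{1.1}$$

which expresses the variational inequality defined by $X$ and $f$. Sun and Han [18] gave a superlinearly convergent quasi-Newton method when $X$ is a box, and closed their paper by asking for such methods when $X$ is a general convex set. They treated polyhedra in [8]. The semismooth Newton method [16] applies to other sets, and so does the idea of approximating only the smooth part of the equation [12], but both need a generalized Jacobian of the nonsmooth part. Potra, Qi, and Sun [15] gave secant methods for semismooth equations in one variable and for two composite classes in several variables.

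For smooth systems, reusing a difference Jacobian gives an order per evaluation whose logarithm is of size $(\log n)/n$; see Brent [1]. Bounds on the order of all methods are classical in one variable [2]. Recent negative results include those of Jang and Ryu [10], where the dimension grows with the number of queries, and Liu, Li, and Wen [11], which concern the $Q$-order of BFGS. We know of no earlier bound for (1.1) that covers all deterministic methods and is nearly sharp in each fixed dimension.

The purpose of this paper is to find how many projections are needed to double the number of correct digits. Call a solution $x^*$ *regular* if $f'$ is Lipschitzian near $x^*$, $P$ is strongly semismooth at $x^*-f(x^*)$, and condition (A3) of section 2 holds. For $n\ge2$ and exact arithmetic, the results are as follows.

(i) Near a regular solution, $n$ projections per step give $Q$-quadratic convergence. If $f=\nabla\theta$ and $\theta(x^*)$ is known, $n-1$ projections suffice.

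(ii) For a fixed affine $f$, every deterministic method has a set $X$ with a regular solution on which its error after $k$ projections is at least $\exp(-C\,2^{k/(n-1)})$ for all $k$. Here $C$ depends only on $n$. For monotone $f$ and $n\ge3$, the same holds with $n-2$ in place of $n-1$.

(iii) If strong semismoothness is weakened to directional differentiability, the method with $n$ projections and its Broyden version remain locally $Q$-superlinearly convergent.

Statement (ii) is the main result. It shows that no deterministic updating formula, with any amount of memory, can recover on this class the factor $\log n$ available for smooth systems.

Section 2 collects preliminaries. Section 3 gives the Newton method, and section 4 gives two variants. Section 5 describes the sets used in the lower bound, which is proved in section 6. Section 7 draws the conclusions about the optimal order.

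## 2. Preliminaries

Norms are Euclidean unless marked otherwise. For a locally Lipschitzian map $G$, let $\partial_BG(z)$ be the set of limits of Jacobians at points tending to $z$, and let $\partial G(z)$ be its convex hull. The map is *strongly semismooth* at $z$ if it is directionally differentiable there and

$$G(z+h)-G(z)-Vh=O(\|h\|^2)\qquad\text{for } V\in\partial G(z+h).$$

This property is preserved by composition [7, Chapter 7]. It also passes from a bi-Lipschitz local homeomorphism to its inverse [13]. The projections onto polyhedra and onto the semidefinite cone have it [7, 19].

The projection $P$ is the gradient of the convex function $\pi(z)=\langle z,P(z)\rangle-\frac12\|P(z)\|^2$. Every $B\in\partial P(z)$ is symmetric with $0\preceq B\preceq I$ [13]. Since $P$ is constant along outward normal rays, $B(z-P(z))=0$.

Let $x^*$ solve (1.1), and write

$$\nu^*=-f(x^*),\qquad z^*=x^*+\nu^*,\qquad M=f'(x^*).$$

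The mean value theorem and the upper semicontinuity of $\partial P$ [4, section 2.6] give

$$P(z')-P(z)=B(z'-z),\qquad \operatorname{dist}(B,\partial P(z^*))\to0\ \text{ as } z,z'\to z^*, \tag{2.1}$$

with $B$ symmetric. For symmetric $B$, define

$$q(A,B,\xi)=\langle(I+A)\xi,(I-B+BA)\xi\rangle=\langle\xi,A\xi\rangle+\langle\xi,(I-B)\xi\rangle+\langle A\xi,BA\xi\rangle. \tag{2.2}$$

We use three assumptions.

**(A1)** $f$ has a Lipschitz continuous derivative near $x^*$.

**(A2)** $P$ is directionally differentiable at $z^*$.

**(A3)** $q(M,B,\xi)>0$ for all $B\in\partial_BP(z^*)$ and all nonzero $\xi\perp f(x^*)$. If $f(x^*)=0$, then in addition $M$ is nonsingular.

By (2.2), (A3) holds for every $X$ when $M$ is positive definite. If $M$ is positive semidefinite, then $q=0$ forces $(I-B)\xi=BM\xi=0$. In that case the inequality in (A3) follows from nonsingularity of the usual Newton matrices $I-B+BM$, $B\in\partial_BP(z^*)$. Since $q$ is affine in $B$, the inequality always extends to all $B\in\partial P(z^*)$.

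Under (A2), put

$$\omega(t)=\sup_{0<\|h\|\le t}\frac{\|P(z^*+h)-x^*-P'(z^*;h)\|}{\|h\|}.$$

Then $\omega(t)\to0$ as $t\downarrow0$ [17], and $\omega(t)=O(t)$ if $P$ is strongly semismooth at $z^*$ [7, Chapter 7].

**LEMMA 2.1.** *Under (A1) and (A3), there is $c>0$ such that, for $x$ near $x^*$ and $z$ near $z^*$,*

$$\|F(x)\|\ge c\|x-x^*\|,\qquad \|f(P(z))+z-P(z)\|\ge c\|z-z^*\|.$$

*Proof.* Suppose that $(I-B+BM)\xi=0$ with $B\in\partial P(z^*)$. From $B\nu^*=0$ we get $\xi\perp\nu^*$, and (2.2) gives $q(M,B,\xi)=0$. Hence $\xi=0$. Thus the matrices $I-B(I-M)$ are nonsingular, and so are the matrices $I-(I-M)B$, which have the same determinants. Their inverses are bounded by compactness. By (2.1), the two residuals are such matrices applied to $x-x^*$ and $z-z^*$, respectively, up to terms of smaller order. $\square$

## 3. Newton method using only projections

The method rests on one scalar relation: the chord from $x^*$ to a nearby projected point is almost perpendicular to the sum of the two normals.

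**LEMMA 3.1.** *Suppose that (A2) holds. Let $p=P(z)$, $\nu=z-p$, and $h=z-z^*\ne0$. Then*

$$|\langle\nu+\nu^*,p-x^*\rangle|\le2\omega(\|h\|)\|h\|^2. \tag{3.1}$$

*Proof.* Using $\pi(z)=\langle\nu,p\rangle+\frac12\|p\|^2$ and $\nabla\pi=P$, we have

$$\tfrac12\langle\nu+\nu^*,p-x^*\rangle=\pi(z)-\pi(z^*)-\tfrac12\langle p+x^*,h\rangle=\int_0^1\langle P(z^*+sh)-x^*-s(p-x^*),h\rangle\,ds.$$

Since $P'(z^*;\cdot)$ is positively homogeneous, the integrand has absolute value at most $2s\,\omega(\|h\|)\|h\|^2$. $\square$

Subtracting two such relations and linearizing $f$ gives a linear equation for $x^*$. The idea of obtaining linear equations for a solution from homogeneity is due to Jacobson and Oksman [9]. Building a system one row at a time resembles the methods in [1] and the bundle step of [3].

**PROCEDURE S.** Given $x$ with $f(x)\ne0$, a matrix $A$, a number $r>0$, and a point $z_0$ with $p_0=P(z_0)$ and $\nu_0=z_0-p_0$:

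1. Set $a_0=f(x)/\|f(x)\|$ and $b_0=\langle a_0,p_0-x\rangle$.
2. For $i=1,\dots,n-1$, choose a unit vector $\xi_i\perp a_0,\dots,a_{i-1}$ and set
$$z_i=z_0+r(I+A)\xi_i,\qquad p_i=P(z_i),\qquad \nu_i=z_i-p_i,$$
$$a_i=\frac{\nu_i-\nu_0+A^T(p_i-p_0)}{r},\qquad b_i=\frac{\langle\nu_i-f(x),p_i-x\rangle-\langle\nu_0-f(x),p_0-x\rangle}{r}.$$
3. Solve $\langle a_i,s\rangle=b_i$, $i=0,\dots,n-1$, and return $x+s$.

**LEMMA 3.2.** *Suppose that (A1)–(A3) hold and $f(x^*)\ne0$. Fix $K>0$. If $r$ and $\|A-M\|$ are small enough and $\|x-x^*\|,\|z_0-z^*\|\le Kr$, then the linear system is nonsingular, and for a constant $C$,*

$$\|x+s-x^*\|\le C\big(\|(A-M)(x-x^*)\|+r\omega(Cr)+r^2\big). \tag{3.2}$$

*Proof.* By (2.1), $p_i-p_0=rB_i(I+A)\xi_i$ with $B_i$ close to $\partial P(z^*)$. Hence $\langle a_i,\xi_i\rangle=q(A,B_i,\xi_i)$. The vector $\xi_i$ is close to $f(x^*)^\perp$, so (A3) and compactness bound this number below by a positive constant. The distance of $a_i$ from the span of the preceding rows is at least as large. The rows are bounded, so the system has a uniformly bounded inverse.

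It remains to estimate its residual at $s^*=x^*-x$. For $i\ge1$, expansion gives

$$r(b_i-\langle a_i,s^*\rangle)=\langle\nu_i+\nu^*,p_i-x^*\rangle-\langle\nu_0+\nu^*,p_0-x^*\rangle+\langle p_i-p_0,f(x^*)-f(x)-As^*\rangle.$$

By (3.1) and (A1), this is at most $r$ times the right side of (3.2) in absolute value.

For $i=0$, the inequalities $\langle\nu^*,p_0-x^*\rangle\le0\le\langle\nu_0,p_0-x^*\rangle$ give

$$|\langle\nu^*,p_0-x^*\rangle|\le\langle\nu_0-\nu^*,p_0-x^*\rangle=O(r^2).$$

Since $f(x)=-\nu^*+O(r)$, we get $b_0-\langle a_0,s^*\rangle=\langle a_0,p_0-x^*\rangle=O(r^2)$. $\square$

**NEWTON METHOD.** Given $x^0$, do for $k=0,1,\dots$:

1. Set $A_k=f'(x^k)$, $z_0=x^k-f(x^k)$, $p_0=P(z_0)$, and $r=\|x^k-p_0\|$. Stop if $r=0$.
2. If $\|f(x^k)\|^2\le r$, set $x^{k+1}=x^k-A_k^{-1}f(x^k)$.
3. Otherwise obtain $x^{k+1}$ from Procedure S with $x=x^k$ and $A=A_k$.

Step 2 is an identification test in the manner of [6]. An iteration uses at most $n$ projections.

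**THEOREM 3.3.** *Under (A1)–(A3), the method is well defined for $x^0$ near $x^*$ and converges to $x^*$ $Q$-superlinearly, possibly in finitely many steps. If $x^*$ is regular, the convergence is $Q$-quadratic.*

*Proof.* Write $e^k=x^k-x^*$. By Lemma 2.1, $r$ and $\|e^k\|$ are comparable. Hence near $x^*$ the test in step 2 succeeds exactly when $f(x^*)=0$. For $A_k$ near $M$ we obtain

$$\|e^{k+1}\|\le C\big(\|(A_k-M)e^k\|+\|e^k\|\,\omega(C\|e^k\|)+\|e^k\|^2\big). \tag{3.3}$$

This follows from the nonsingularity of $M$ if $f(x^*)=0$, and from Lemma 3.2 otherwise. Since $\|A_k-M\|=O(\|e^k\|)$, both assertions follow. $\square$

## 4. Quasi-Newton method and a specialization

As in [18], Broyden's update may be applied to $f$ alone:

$$A_{k+1}=A_k+\frac{(f(x^{k+1})-f(x^k)-A_ks^k)(s^k)^T}{\|s^k\|^2},\qquad s^k=x^{k+1}-x^k. \tag{4.1}$$

The resulting method uses no derivatives.

**COROLLARY 4.1.** *Under (A1)–(A3), if $\|x^0-x^*\|$ and $\|A_0-M\|$ are small enough, the method with the matrices (4.1) is well defined and converges to $x^*$ $Q$-superlinearly.*

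*Proof.* By [5, Lemma 8.2.1], $\|A_{k+1}-M\|\le\|A_k-M\|+O(\|e^k\|+\|e^{k+1}\|)$. Induction with (3.3) shows that $\|e^{k+1}\|\le\frac12\|e^k\|$ and that $A_k$ stays as close to $M$ as required, in particular $C\|A_k-M\|\le\frac14$. The errors are summable, so the proof of [5, Theorem 8.2.2] gives $(A_k-M)s^k=o(\|s^k\|)$. Substituting $e^k=e^{k+1}-s^k$ in the first term of (3.3) yields $\|e^{k+1}\|\le\frac14\|e^{k+1}\|+o(\|e^k\|)$. $\square$

**COROLLARY 4.2.** *Suppose that $n\ge2$, $x^*$ is regular, $f=\nabla\theta$, and $\theta(x^*)$ is known. Then local $Q$-quadratic convergence is attained with at most $n-1$ projections per iteration.*

*Proof.* We change step 3 of the Newton method. Put $\nu=z_0-p_0$, let $\gamma$ minimize $\|f(p_0)+\gamma\nu\|$, and put $u=f(p_0)+\gamma\nu$. Near $x^*$, $\gamma$ is close to $1$, so $P(p_0+\gamma\nu)=p_0$. Reset

$$x=p_0,\qquad z_0=p_0+\gamma\nu,\qquad r=\|u\|.$$

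Then $r\le\|f(p_0)+\nu\|=O(\|e^k\|)$, and Lemma 2.1 gives $\|p_0-x^*\|\le\|z_0-z^*\|=O(r)$. If $r=0$, then $p_0=x^*$. Otherwise run Procedure S with its row $i=1$ replaced by

$$a_1=u/r,\qquad b_1=2(\theta(x^*)-\theta(p_0))/r.$$

This row needs no projection. Since $u\perp\nu$, the unit vectors $a_0,a_1$ have inner product $r/\|f(p_0)\|\to0$, so the inverse stays bounded. The trapezoidal rule gives

$$2(\theta(p_0)-\theta(x^*))=\langle f(p_0)+f(x^*),p_0-x^*\rangle+O(r^3).$$

Adding (3.1) at $z_0$ shows that $b_1-\langle a_1,x^*-p_0\rangle=O(r^2)$. The rest of the proof of Lemma 3.2 is unchanged. $\square$

## 5. A class of convex sets

Let $d=n-1$, write $x=(y,\tau)\in R^d\times R$, and put

$$\theta(x)=\tau+\tfrac12\langle Ly,y\rangle,\qquad f(x)=\nabla\theta(x)=(Ly,1). \tag{5.1}$$

We treat two cases together.

- **Case I:** $n\ge2$, $L=-\frac14I$, and $m=n-1$.
- **Case II:** $n\ge3$, $L=\operatorname{diag}(\frac14,\frac15,\dots,\frac1{n+2})$, and $m=n-2$. Here $f$ is monotone.

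There is $c_0\in(0,1]$, depending only on $n$, such that each $t\ge0$ has a subspace $E_t\subset R^d$ of dimension at least $m$ with

$$\|(I-tL)v\|\ge c_0(1+t)\|v\|\qquad(v\in E_t). \tag{5.2}$$

In Case I take $E_t=R^d$. In Case II omit the coordinate, if any, whose entry $1/j$ has $|j-t|<\frac12$. For the others, $1+t\le(2j+3)|j-t|$.

Consider the Banach space of functions $\psi\in C^1(R^d)\cap C^2(R^d\setminus\{0\})$ with $\psi(0)=0$ and finite norm

$$\|\psi\|_*=\|\nabla\psi(0)\|+\sup_{w\ne0}\|\nabla^2\psi(w)\|+\sup_{w\ne0}\frac{\|\nabla\psi(w)-\nabla\psi(0)-\nabla^2\psi(w)w\|}{\|w\|^2}.$$

Fix a small $\delta>0$, depending only on $n$. Call $\varphi=\frac12\|\cdot\|^2+\psi$ *admissible* if $\|\psi\|_*\le\delta$. With $\varphi^*$ the convex conjugate, define

$$h(y)=\varphi^*(y)-\tfrac12\langle Ly,y\rangle,\qquad X_\varphi=\{(y,\tau):\tau\ge h(y)\}.$$

The function $h$ is strongly convex, and $\nabla\varphi$ is a bi-Lipschitz bijection. At $y=\nabla\varphi(w)$,

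$$h(y)=\langle w,y\rangle-\varphi(w)-\tfrac12\langle Ly,y\rangle,\qquad \nabla h(y)=w-Ly. \tag{5.3}$$

**LEMMA 5.1.** *Let $\varphi$ be admissible and $X=X_\varphi$.*

(1) *For each $z=(\zeta,\sigma)$ there is a unique $w$, called the parameter of $z$, such that*

$$y+t(w-Ly)=\zeta,\qquad\text{where } y=\nabla\varphi(w),\quad t=(h(y)-\sigma)_+. \tag{5.4}$$

*Moreover, $P(z)=(y,\sigma+t)$. Any admissible function with the same value and gradient at $w$ gives the same parameter and projection.*

(2) *Equation (1.1) has the unique solution $x^*=(y^*,h(y^*))$, where $y^*=\nabla\varphi(0)$. It is regular, and $\theta(x^*)=0$.*

*Proof.* Projecting $z$ amounts to minimizing the strongly convex function $\frac12\|y-\zeta\|^2+\frac12(h(y)-\sigma)_+^2$. Its optimality condition is (5.4). Together with (5.3), this proves (1).

A solution of (1.1) is a boundary point with $\nabla h(y)=-Ly$, that is, with $w=0$. Also $\theta(x^*)=-\varphi(0)=0$.

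For $s>0$, the derivative of $s\mapsto(\nabla\varphi(sw)-\nabla\varphi(0))/s$ has norm at most $\delta\|w\|^2$. Thus $\nabla\varphi$ is directionally differentiable at $0$, and it is strongly semismooth there by the definition of $\|\cdot\|_*$. By (5.3), the map

$$\Psi(w,t)=\big(y+t(w-Ly),\,h(y)-t\big),\qquad y=\nabla\varphi(w),$$

is strongly semismooth at each point $(0,t)$. It maps $\{t>0\}$ onto the complement of $X$, with a Lipschitzian inverse by (1), and $\Psi(0,1)=z^*$. Since $P(\Psi(w,t))=\Psi(w,0)$, the rules in section 2 show that $P$ is strongly semismooth at $z^*$.

It remains to check (A3). In Case II, a nonzero $\xi\perp f(x^*)$ has a nonzero $y$-component, so $\langle\xi,M\xi\rangle>0$. In Case I, $h$ is strongly convex with modulus at least $1$. For $z,z'$ near $z^*$, with projections $p,p'$ and normals $\nu,\nu'$, this gives

$$\langle\nu-\nu',p-p'\rangle\ge\tfrac12(t+t')\|y-y'\|^2\ge\tfrac12\|p-p'\|^2,$$

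because $t,t'$ are close to $1$ and $\|\nabla h(y^*)\|\le\delta$. Hence $P$ has Lipschitz constant $\frac23$ near $z^*$, and $q(M,B,\xi)\ge(\frac13-\frac14)\|\xi\|^2$. $\square$

## 6. The lower bound

A *deterministic projection method* knows $f$. After receiving $P(z^1),\dots,P(z^k)$, it produces an estimate $x^k$ and a new query $z^{k+1}\in R^n$ by arbitrary deterministic rules. From now on $k$ counts projections. A method that stops is regarded as repeating its last estimate.

**THEOREM 6.1.** *Let $f$ and $m$ be as in Case I or Case II. There is a constant $C_n$ with the following property. For every deterministic projection method there is a closed convex set $X$ such that (1.1) has a unique solution $x^*$, this solution is regular, $\theta(x^*)=0$, and*

$$\|x^k-x^*\|\ge\exp(-C_n2^{k/m})\qquad\text{for all } k\ge0. \tag{6.1}$$

We use a resisting oracle [14]. Adding $\langle v,w\rangle\lambda(w)$ to $\varphi$, where $\lambda(0)=1$, moves $y^*$ by $v$. An earlier answer is preserved if both factors vanish at its parameter, so each query costs one direction of movement. After $m$ queries we recover all directions by passing to a smaller scale.

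Below, the constants $c$, $C$, and those in $O(\cdot)$ depend only on $n$, and not on $\delta$. Put $\varepsilon_k=\delta^22^{-k}$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

Divide the queries into phases of length $m$. Suppose that $k=lm+i$ queries have been answered, where $0\le i<m$. We keep an admissible $\varphi$ consistent with these answers, with parameters $w_1,\dots,w_k$. Call $w_j$ *old* if $j\le lm$ and *recent* otherwise. Let $S$ be the orthogonal complement of the recent parameters.

We also keep numbers $0<R\le\delta$ and $0<r\le10^{-m}R$. All parameters have norm at least $r$, and the old ones have norm at least $R$. Put $R_\alpha=10^{-\alpha}R$. Finally, we keep a set $J\subset\{0,\dots,m\}$ with $|J|\ge m+1-i$ and functions $\lambda_\alpha$, $\alpha\in J$, smooth away from $0$. With

$$\psi_{\alpha,v}(w)=\langle v,w\rangle\lambda_\alpha(w),$$

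they satisfy the following conditions.

**(a)** $\lambda_\alpha(0)=1$, $\lambda_\alpha(w_j)=0$ for all $j\le k$, and $\lambda_\alpha(w)=0$ for $\|w\|\ge4^i\delta$.

**(b)** $\lambda_\alpha$ has Lipschitz constant $1/r$, and $\|\psi_{\alpha,v}\|_*\le\|v\|/r$ for $v\in S$.

**(c)** $\lambda_\alpha=\chi(\|\cdot\|/R_\alpha)$ near every nonzero point of a ray from $0$ through an old parameter.

These conditions remain true when $r$ decreases. For $v\in S$, the value and gradient of $\psi_{\alpha,v}$ vanish at every $w_j$. Indeed, at a recent parameter both factors vanish, and at an old one $\lambda_\alpha$ and its gradient vanish. Adding $\psi_{\alpha,v}$ to $\varphi$ therefore preserves all answers and moves $\nabla\varphi(0)$ by $v$.

For each $k$ we make at most two such additions, with $\|v\|\le\varepsilon_kr$. Their total $\|\cdot\|_*$-norm is at most $4\delta^2\le\delta$. Starting from $\varphi=\frac12\|\cdot\|^2$, all functions considered are thus admissible.

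Let $\Gamma$ be the union of $\{0\}$ and the rays through $w_1,\dots,w_k$. For $v\in S$,

$$\nabla\psi_{\alpha,v}(w)=\lambda_\alpha(w)v\qquad\text{if } w\in\Gamma,\quad \|w\|\notin[R_\alpha/2,R_\alpha]. \tag{6.2}$$

On a recent ray this follows from $\langle v,w\rangle=0$, and on an old ray it follows from (c).

Given the next query, let $w^0$ be its parameter for the current $\varphi$. Delete from $J$ any index with $\|w^0\|\in[R_\alpha/4,2R_\alpha]$. These intervals are disjoint, so at most one index is lost. Choose a remaining $\alpha$ that maximizes $|\lambda_\alpha(w^0)|$, and call the maximum $\mu$. Put $\Gamma'=\Gamma$ if $i<m-1$, and $\Gamma'=\{0\}$ if $i=m-1$.

**LEMMA 6.2.** *Let $\eta=c\,\varepsilon_k/(k+1)$, with $c>0$ small enough. There is $v\in S$ with $\|v\|\le\varepsilon_kr$ such that the parameter $w$ of the query for $\varphi+\psi_{\alpha,v}$ satisfies*

$$\|w-w^0\|\le\delta r\mu,\qquad \operatorname{dist}(w,\Gamma')\ge\eta r\mu. \tag{6.3}$$

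*Proof.* Write $\varepsilon=\varepsilon_k$ and $\lambda^0=\lambda_\alpha(w^0)$. If $\operatorname{dist}(w^0,\Gamma')\ge\varepsilon r\mu$, take $v=0$. Otherwise $\mu>0$, and some $\bar w\in\Gamma'$ has $\|\bar w-w^0\|<\varepsilon r\mu$. By (a) and (b),

$$\|w^0\|<4^i\delta,\qquad r\mu\le r+\|w^0\|\le R_\alpha+\|w^0\|. \tag{6.4}$$

Since $\|w^0\|\notin[R_\alpha/4,2R_\alpha]$ and $\varepsilon<\frac15$, it follows that $\|\bar w\|\notin[R_\alpha/2,R_\alpha]$. Thus (6.2) holds at $\bar w$.

Let $U$ be the closed ball of radius $\delta r\mu$ about $w^0$. For $w\in U$ and $v\in S$, (b), (6.2), and (6.4) give

$$\|w\|=O(\delta),\qquad \|\nabla\psi_{\alpha,v}(w)-\lambda^0v\|\le3\delta\mu\|v\|,\qquad |\psi_{\alpha,v}(w)|\le C\delta\mu\|v\|. \tag{6.5}$$

Give $U\times\{v\in S:\|v\|\le\varepsilon r\}$ the metric $\|w-w'\|+\mu\|v-v'\|$. Its diameter is $O(\delta)$. Regard $y$ and $t$ in (5.4), computed for $\varphi+\psi_{\alpha,v}$, as functions of $(w,v)$. Admissibility, (6.5), and linearity in $v$ show that $\|y\|=O(\delta)$ and that both $y-w-\lambda^0v$ and $(\varphi+\psi_{\alpha,v})(w)$ are $O(\delta)$-Lipschitzian. By (5.3), so is $t$.

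Let $t_0$ be the value of $t$ at $(w^0,0)$, and put $D=I+t_0(I-L)$. The eigenvalues of $D$ lie between $\frac34(1+t_0)$ and $\frac54(1+t_0)$. Equation (5.4) reads

$$(I-t_0L)y+t_0w+(t-t_0)(w-Ly)=\zeta.$$

Subtracting the same equation at $(w^0,0)$ and multiplying by $D^{-1}$ gives

$$w=w^0-\lambda^0D^{-1}(I-t_0L)v+G(w,v), \tag{6.6}$$

where $G(w^0,0)=0$ and $G$ is $O(\delta)$-Lipschitzian, uniformly in $t_0$.

We have $\|D^{-1}(I-t_0L)\|\le\frac43$ and $\varepsilon\le\delta^2$. For small $\delta$, the right side of (6.6) is therefore a contraction of $U$ into itself. Its fixed point $w(v)$ is the parameter of the query, by Lemma 5.1. From (5.2) and (6.6),

$$\tfrac12c_0\mu\|v-v'\|\le\|w(v)-w(v')\|\le2\mu\|v-v'\|\qquad(v,v'\in S\cap E_{t_0}). \tag{6.7}$$

The subspace $S\cap E_{t_0}$ has dimension at least $m-i$. If $i=m-1$, take $v$ in it with $\|v\|=\varepsilon r$. One of $w(0)$ and $w(v)$ has norm at least $c_0\mu\varepsilon r/4$, as required.

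If $i<m-1$, the subspace contains a plane. Put $N=\lceil34(k+1)/c_0\rceil$, and take an $N\times N$ square grid in this plane with a corner at $0$ and spacing $\varepsilon r/(2N)$. By (6.7), the images of the grid points lie within $2\mu\varepsilon r$ of $w^0$ and are separated by at least $s=c_0\mu\varepsilon r/(4N)$.

Images within $s/4$ of a given line have projections on that line separated by at least $s/2$. There are therefore at most $1+32N/c_0$ of them. The set $\Gamma$ lies in $k+1$ lines, and $(k+1)(1+32N/c_0)<N^2$. Hence some image has distance at least $s/4$ from $\Gamma$, which proves (6.3). $\square$

*Proof of Theorem 6.1.* Start with $\varphi=\frac12\|\cdot\|^2$ and $r=\delta$. At the beginning of each phase set, in this order,

$$R:=r,\qquad r:=cR^2,\qquad J:=\{0,\dots,m\},\qquad \lambda_\alpha(w):=\chi(\|w\|/R_\alpha). \tag{6.8}$$

The function $\psi_{\alpha,v}$ is linear on $\|w\|\le R_\alpha/2$, and scaling gives $\|\psi_{\alpha,v}\|_*\le C\|v\|/R_\alpha^2$. Thus all the conditions hold with $i=0$ if $c$ is small. When the method presents $x^k$ and $z^{k+1}$, proceed in three steps.

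*Step 1: move away from the estimate.* Take any $\alpha\in J$ and $v\in S$ with $\|v\|=\varepsilon_kr$. One of $\nabla\varphi(0)$ and $\nabla\varphi(0)+v$ has distance at least $r_k:=\varepsilon_kr/2$ from the $y$-component of $x^k$. Keep $\varphi$ or add $\psi_{\alpha,v}$ accordingly, and replace $r$ by $r_k$.

*Step 2: answer the query.* Reduce $J$, apply Lemma 6.2, and add the resulting $\psi_{\alpha,v}$ to $\varphi$. Answer with the projection onto $X_\varphi$, and put $w_{k+1}=w$. By (b), (6.3), and the choice of $\mu$,

$$|\lambda_{\alpha}(w)|\le2\mu\qquad\text{for all }\alpha\in J.$$

Hence $\|w\|\ge(1-2\mu)r$. Also $\|w\|\ge\eta r\mu$ by (6.3). Considering $\mu\le\frac14$ and $\mu\ge\frac14$ separately gives $\|w\|\ge\eta r/4$.

*Step 3: restore the conditions.* If the phase has ended or $\mu=0$, no correction of the $\lambda_\alpha$ is needed. Otherwise put $\rho=\eta r\mu/2\le\|w\|/2$. Write a variable point as $\xi=sw+u$ with $u\perp w$, and define

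$$\beta(\xi)=\begin{cases}s\,\chi\big(\|u\|/(s\rho)\big)&\text{if }s>0,\\0&\text{if }s\le0.\end{cases}$$

This function is positively homogeneous and smooth away from $0$, and $\beta(w)=1$. Its support lies in the closed cone over a disc of radius $\rho$ centered at $w$. By (6.3), that cone meets $\Gamma$ only at $0$. At the nonzero points of the cone,

$$\|\nabla\beta\|\le C/\rho,\qquad \|\nabla^2\beta\|\le C/(s\rho^2),\qquad |\langle v,\xi\rangle|\le s\rho\|v\|\quad\text{for }v\perp w.$$

Thus, for $v\perp w$, the Hessian of $\langle v,\xi\rangle\beta(\xi)$ is bounded by $C\|v\|/\rho$. This product is positively homogeneous of degree two, so the other two terms of its $\|\cdot\|_*$-norm vanish.

Put $\tilde\beta(\xi)=\beta(\xi)\chi(\|\xi\|/(4^{i+1}\delta))$. The cutoff acts only where $\|\xi\|\ge2\delta$. By the product rule, $\tilde\beta$ is $C/\rho$-Lipschitzian and

$$\|\langle v,\cdot\rangle\tilde\beta\|_*\le C\|v\|/(\delta\rho)\qquad(v\perp w). \tag{6.9}$$

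By (6.3) and (6.4), which holds whenever $\mu>0$, we have $\|w\|\le2\cdot4^i\delta$. Hence $\tilde\beta(w)=1$. Replace each $\lambda_\alpha$ by $\lambda_\alpha-\lambda_\alpha(w)\tilde\beta$. This restores (a) and preserves (c).

In all cases, finish the step by replacing $r$ by $c\delta\eta r$, with $c\le\frac14$ small. Then $\|w_{k+1}\|\ge r$. If the phase continues, the new subspace is $S\cap w^\perp$. Condition (b) holds on it by (6.9), since $|\lambda_\alpha(w)|/\rho\le4/(\eta r)$ in terms of the former $r$.

*Conclusion.* The additions to $\varphi$ are absolutely summable in $\|\cdot\|_*$. The limit is admissible and retains the value and gradient fixed at each $w_j$. Let $X$ be its set. By Lemma 5.1, every answer is a true projection onto $X$, and the solution has the stated properties.

Since $r$ never increases, the movements of $\nabla\varphi(0)$ after Step 1 at time $k$ total at most $4\delta^2r_k$. Therefore $\|x^k-x^*\|\ge r_k/2$.

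The three steps at time $k$ multiply $r$ by at least $c\delta^58^{-k}$. Let $T_l$ be the value of $\log(1/R)$ in phase $l$. By (6.8),

$$T_{l+1}\le2T_l+C'(l+1),$$

where $C'$ depends only on $n$ and $\delta$. Dividing by $2^{l+1}$ and summing gives $T_l\le C''2^l$. For $l=\lfloor k/m\rfloor$ we have $r_k\ge\exp(-T_{l+1})$, and (6.1) follows. $\square$

## 7. The optimal order

For estimates $x^k\to x^*$ indexed by the number of projections, the $R$-order is

$$\liminf_{k\to\infty}\big(\log(1/\|x^k-x^*\|)\big)^{1/k}.$$

A method *guarantees order* $\rho$ on a class if, for each problem in the class, it converges with at least this order from all starting points near the solution. The neighborhood may depend on the problem. Let $\rho^*$ be the supremum of the orders guaranteed by deterministic projection methods.

**THEOREM 7.1.** *Consider equations (1.1) in $R^n$, $n\ge2$, at regular solutions.*

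(1) *For the whole class, $2^{1/n}\le\rho^*\le2^{1/(n-1)}$.*

(2) *For the subclass with $f=\nabla\theta$ and $\theta(x^*)$ known, $\rho^*=2^{1/(n-1)}$, and this order is attained.*

(3) *For the subclass with $f$ monotone, and $n\ge3$, $2^{1/n}\le\rho^*\le2^{1/(n-2)}$.*

*Proof.* The lower estimates follow from Theorem 3.3 and Corollary 4.2.

For the upper estimates, fix a method and list the rational points of $R^n$ so that each occurs infinitely often. Form a single method which, in stage $j$, runs the given one afresh from the $j$th point for $N_j$ projections. Choose $N_j\ge j(1+N_1+\dots+N_{j-1})$. Theorem 6.1 supplies one set $X$ on which the error at the end of stage $j$ is at least

$$\exp\big(-C_n2^{(1+1/j)N_j/m}\big).$$

On this set, no run from a rational starting point has $R$-order above $2^{1/m}$. Such points lie in every neighborhood of $x^*$. Case I gives (1), and also (2) because $\theta(x^*)=0$ for every set constructed. Case II gives (3). $\square$

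When no optimal value is supplied, a gap of one projection per doubling remains, and for monotone $f$ the gap is two. The construction uses the method's queries in an essential way and gives no bound for randomized methods.
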